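# A Short Convergence Proof for Asynchronous Parallel Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AsySQN method of Tong, Liang, Cai, Zhu and Bi runs variance-reduced L-BFGS on several threads that share one parameter vector. Their main theorem states that, under bounded delays, the expected optimality gap contracts by an explicit factor in every epoch. We give a short, self-contained proof of this theorem over its whole parameter range. The proof combines three elementary one-step inequalities in one weighted sum, and it needs no auxiliary sequence of gradients or iterates. It yields a smaller contraction factor and avoids three steps of the original argument that do not hold as printed.

## 1. Introduction

Variance reduction allows stochastic methods to converge linearly on strongly convex finite sums with a constant step size. Johnson and Zhang [2] proved this for SVRG, and Moritz et al. [3] extended it to the stochastic L-BFGS method of Byrd et al. [4]. Asynchronous SVRG was analyzed by Reddi et al. [5], and through virtual iterates by Mania et al. [6] and Leblond et al. [7]. These asynchronous analyses track the Euclidean distance to the minimizer, which a quasi-Newton step can increase.

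Tong et al. [1] treat delays and quasi-Newton steps together. Zhang et al. [8] later did so for vertical federated learning, assuming bounded gradients and choosing the step size according to the target accuracy. Table 1 compares these settings. The only earlier proof of the main theorem of [1] that we know is the original one.

*Table 1. Related analyses. The snapshot is the point at which the next full gradient is computed.*

| Analysis | Quasi-Newton | Delays | Snapshot in the proof |
|---|---|---|---|
| [2] | | | random iterate |
| [3] | ✓ | | random iterate |
| [5] | | ✓ | random iterate |
| [8] (bounded gradients) | ✓ | ✓ | last iterate |
| [1] | ✓ | ✓ | last iterate, but see (iii) below |
| This paper | ✓ | ✓ | last iterate |

The original proof introduces the stochastic gradient $u_t$ that would have been computed without delay. It bounds the staleness of the iterate, and then the distance from $u_t$ to the actual gradient $v_t$. It next solves an inequality between the epoch sums of their second moments, and finally inserts the result into a descent estimate (Lemmas 4.1–4.4 and Theorems 4.5–4.6 of [1]).

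In the arXiv version, three steps of that proof also need repair.

1. **(i)** It uses $g^THv\ge\mu_1g^Tv$ for $H\succeq\mu_1I$. This fails for $H=\mathrm{diag}(1,4)$, $g=(1,1)$, $v=(2,-1)$.
2. **(ii)** It replaces the squared norm of a sum of up to $\tau$ steps by the sum of their squared norms. Restoring the Cauchy–Schwarz factor $\tau$ changes the stated constant.
3. **(iii)** It equates the gap at the last iterate of an epoch with the average gap over that epoch.

### 1.1. Contributions

We prove the main theorem of [1], with its constants, for the last iterate of each epoch. The simplification comes from one term. The descent estimate contains a negative multiple of the squared gradient at the *stale* point. The original proof discards it. We keep it, and it absorbs both the drift caused by the delay and the part of the variance that depends on the stale point. The gradient $u_t$, its comparison with $v_t$, and the intermediate theorem on their sums are then unnecessary.

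The individual tools are known.

- Polarizing the product of a current and a stale gradient appears in Lian et al. [9] and in [1]. We do it in the quasi-Newton inner product.
- The second-moment estimate is from [2]. Such estimates are applied at stale points in [6, 7].
- The separation of staleness into drift and noise follows [9] and Stich and Karimireddy [10].
- Geometric weights are used to absorb delayed terms in [5, 10], and systematically by Feyzmahdavian and Johansson [11].

Our contribution is to combine them into a proof of the stated bound. We prove everything we use, apart from textbook facts on smooth convex functions and the BFGS update.

### 1.2. Notations

We write $\|x\|$ for the Euclidean norm and $\|x\|_H^2=x^THx$ for symmetric positive definite $H$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. The symbol $E$ is total expectation, and $E_t$ is expectation over the sample used in update $t$, given the earlier samples. Empty sums are zero.

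## 2. Algorithm

The problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
For a sample $S$ of indices, $f_S$ denotes the average of the $f_i$ over $S$.

### 2.1. Review of the stochastic quasi-Newton method

A correction pair $(s,y)$ is formed from two distinct points $z,z'$ and a sample $T$. Here $s=z'-z$, and either
$$y=\nabla f_T(z')-\nabla f_T(z)\qquad\text{or}\qquad y=\nabla^2f_T(z')s,$$
where the second option requires twice differentiable losses. L-BFGS stores between $1$ and $M$ pairs. It starts from $B=(\|y\|^2/s^Ty)I$, computed from the newest pair, and applies
$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}$$
once for each stored pair. The inverse of the resulting matrix is the L-BFGS matrix $H$. The two-loop recursion computes products with $H$.

### 2.2. The asynchronous parallel scheme

We use the model of [1, Section 3.1]. An epoch consists of $m$ writes to shared memory. Numbering them from the start of the epoch, we have $x_0=w_k$ and, for $0\le t<m$,
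$$x_{t+1}=x_t-\eta H_tv_t,\qquad v_t=\nabla f_{S_t}(x_{D(t)})-\nabla f_{S_t}(x_0)+\nabla f(x_0).\tag{1}$$
The next snapshot is $w_{k+1}=x_m$. The thread performing update $t$ has read the iterate $x_{D(t)}$, where
$$\max(0,t-\tau)\le D(t)\le t.$$
The L-BFGS matrix $H_t$ is determined by earlier samples and may change at every step. The sample $S_t$ is uniform and independent of earlier samples, so $E_tv_t=\nabla f(x_{D(t)})$.

As in [1], where $D(t)$ is a summation limit outside the total expectation, the delays are arbitrary but nonrandom. Random delays that are independent of the samples are covered by conditioning on them.

## 3. Preliminaries

### 3.1. Definitions

Put $g_t=\nabla f(x_t)$. We track the gap, the stale gradient and the size of the update:
$$\Delta_t=E[f(x_t)-f^*],\qquad G_t=\frac\eta2E\|g_{D(t)}\|_{H_t}^2,\qquad U_t=\frac l2E\|x_{t+1}-x_t\|^2.$$
With the constants $\mu,l,\mu_1,\mu_2$ introduced below, set
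$$a=l\eta\mu_2,\qquad q=\mu\eta\mu_1,\qquad \delta=1-2a^2\tau^2.$$

### 3.2. Assumptions

The assumptions are those of [1].

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** Every $\nabla f_i$ is $l$-Lipschitz.

Both properties pass to $\phi=f$ and $\phi=f_S$. By [12, Theorem 2.1.5], convexity and the Lipschitz condition give
$$\frac1{2l}\|\nabla\phi(z)-\nabla\phi(x)\|^2\le\phi(z)-\phi(x)-\nabla\phi(x)^T(z-x)\le\frac l2\|z-x\|^2.\tag{2}$$
Minimizing both sides of $f(z)\ge f(x)+\nabla f(x)^T(z-x)+\frac\mu2\|z-x\|^2$ over $z$ gives
$$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*).\tag{3}$$

The constants $\mu_1,\mu_2$ of [1] come from [3]. For completeness we include the standard trace and determinant argument.

**Lemma 3.1.** *Let $\Lambda=(d+M)l$, $\mu_1=1/\Lambda$ and $\mu_2=\Lambda^{d+M-1}/\mu^{d+M}$. Then $\mu_1I\preceq H_t\preceq\mu_2I$ and $\mu_2\ge4\mu_1$.*

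*Proof.* Each pair satisfies $s^Ty\ge\mu\|s\|^2$ and $\|y\|^2\le l\,s^Ty$. For gradient differences, apply strong convexity and the left inequality of (2) to the two points in both orders, and add. For Hessian products, use $\mu I\preceq\nabla^2f_T\preceq lI$. By Cauchy–Schwarz, it follows that $\mu\le\|y\|^2/s^Ty\le l$.

When $s^Ty>0$, the BFGS update preserves positive definiteness and satisfies $\det B^+=\det B\cdot s^Ty/s^TBs$ [13]. The trace starts at most $dl$ and increases by at most $l$ per update, so $B\preceq\Lambda I$ throughout. Hence the final determinant is at least $\mu^d(\mu/\Lambda)^M$. Dividing by $\Lambda^{d-1}$ shows that the smallest eigenvalue is at least $1/\mu_2$. Finally, $\mu_2/\mu_1=(\Lambda/\mu)^{d+M}\ge2^2$. ∎

## 4. Convergence Analysis

Assumptions 1 and 2 are in force throughout this section.

**Lemma 4.1 (Descent).**
$$\Delta_{t+1}\le(1-q)\Delta_t-G_t+U_t+\frac{al}2E\|x_t-x_{D(t)}\|^2.$$

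*Proof.* By (1) and (2), $\Delta_{t+1}\le\Delta_t-\eta E[g_t^TH_tg_{D(t)}]+U_t$. Moreover,
$$-\eta\,g_t^TH_tg_{D(t)}=-\frac\eta2\|g_t\|_{H_t}^2-\frac\eta2\|g_{D(t)}\|_{H_t}^2+\frac\eta2\|g_t-g_{D(t)}\|_{H_t}^2.$$
The first term is at most $-q(f(x_t)-f^*)$ by (3). The second has mean $-G_t$. The third is at most $\frac12\eta\mu_2l^2\|x_t-x_{D(t)}\|^2$. ∎

**Lemma 4.2 (Size of an update).**
$$U_t\le\frac{2a^2}q\,(G_t+q\Delta_0).$$

*Proof.* Let $e(x)=\nabla f_{S_t}(x)-\nabla f_{S_t}(x^*)$. Averaging the left inequality of (2) over $S_t$ gives $E_t\|e(x)\|^2\le2l(f(x)-f^*)$. We have
$$v_t=e(x_{D(t)})-\big(e(x_0)-E_te(x_0)\big),$$
and centering does not increase a second moment. Thus $E\|v_t\|^2\le4l(\Delta_{D(t)}+\Delta_0)$, and so $U_t\le2a^2(\Delta_{D(t)}+\Delta_0)$. By (3), $q\Delta_{D(t)}\le G_t$. ∎

**Lemma 4.3 (Staleness).** *For every $\lambda>1$,*
$$\frac{al}2E\|x_t-x_{D(t)}\|^2\le\sum_{j=D(t)}^{t-1}\Big(\lambda a^2\tau\,G_j+\frac{\lambda a}{\lambda-1}\,U_j\Big).$$

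*Proof.* Write $x_{j+1}-x_j=b_j+\xi_j$, where $b_j=-\eta H_jg_{D(j)}$ and $E_j\xi_j=0$. Since $H_j^2\preceq\mu_2H_j$, we have $\frac l2E\|b_j\|^2\le aG_j$. The martingale differences $\xi_j$ are orthogonal in $L^2$, and $\frac l2E\|\xi_j\|^2\le U_j$. With sums over $D(t)\le j<t$, the Young and Cauchy–Schwarz inequalities give
$$E\Big\|\sum b_j+\sum\xi_j\Big\|^2\le\lambda\tau\sum E\|b_j\|^2+\frac\lambda{\lambda-1}\sum E\|\xi_j\|^2.$$
Multiply by $al/2$. ∎

We can now prove Theorem 4.6 of [1]. The positivity of the denominator of $C$ is required in [1] directly after the proof, and we include it in the statement.

**Theorem 4.4 (Main theorem).** *Let Assumptions 1 and 2 hold, let $1-2l^2\eta^2\mu_2^2\tau^2>0$, and put*
$$C=\frac{4ml^2\eta^2\mu_2^2(l\eta\mu_1\tau+1)}{1-2l^2\eta^2\mu_2^2\tau^2},\qquad\theta=\frac{1+C}{1+m\eta\mu\mu_1-C}.$$
*If $0<\theta<1$, then for every $k\ge0$,*
$$E[f(w_{k+1})-f^*]\le\frac{1+C}{1+m\eta\mu\mu_1}\,E[f(w_k)-f^*]\le\theta\,E[f(w_k)-f^*].$$

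*Proof.* Let $\varepsilon=C/(mq)$. The hypotheses and the definition of $C$ give
$$0<\delta\le1,\qquad0<\varepsilon<\frac12,\qquad\frac{2a^2}q\le\frac{\varepsilon\delta}2.\tag{4}$$
Lemma 3.1 gives $4q\le a$. Hence $q\le a^2/q<1$ and $q\tau\le a\tau/4<1/4$. By Bernoulli's inequality, $(1-q)^\tau\ge3/4$.

Use the weights $\omega_t=(1-q)^{m-1-t}$ for $0\le t<m$, and put $G=\sum\omega_tG_t$ and $U=\sum\omega_tU_t$. An index $j$ lies in at most $\tau$ of the windows $D(t)\le j<t$, and each such window has $\omega_t\le(1-q)^{-\tau}\omega_j\le\frac43\omega_j$.

Insert Lemma 4.3 with $\lambda=3/2$ into Lemma 4.1, multiply by $\omega_t$, and sum. The gaps telescope, and the staleness terms contribute at most $\frac43\tau\big(\frac32a^2\tau G+3aU\big)$. Therefore
$$\Delta_m\le(1-q)^m\Delta_0-\delta G+(1+4a\tau)U.\tag{5}$$
Let $R=q\Delta_0\sum\omega_t=(1-(1-q)^m)\Delta_0$. Lemma 4.2 and (4) give
$$U\le\frac{\varepsilon\delta}2(G+R).\tag{6}$$
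Since $1+4a\tau\le2+4a^2\tau^2=2(2-\delta)$, it follows that
$$(1+4a\tau)U\le\varepsilon\delta(2-\delta)(G+R)\le\delta G+\varepsilon R,$$
where we used $\varepsilon(2-\delta)\le1$ and $\delta(2-\delta)\le1$. Thus $G$ cancels in (5), leaving
$$\Delta_m\le\big(\varepsilon+(1-\varepsilon)(1-q)^m\big)\Delta_0.\tag{7}$$
Finally, $(1-q)^m\le1/(1+mq)$. The factor in (7) is therefore at most
$$\frac{1+\varepsilon mq}{1+mq}=\frac{1+C}{1+mq}\le\theta.\qquad∎$$

The corollary in [1] follows, with a smaller factor. Write $\kappa_B=l/\mu$ and $\kappa_H=\mu_2/\mu_1$.

**Corollary 4.4.1.** *If $\eta=1/(2l\mu_2m)$, $\tau\le m$ and $m>8\kappa_B\kappa_H+4\kappa_B$, then each epoch multiplies the expected gap by at most*
$$\frac{(m+2)\kappa_B\kappa_H+\kappa_B}{m\kappa_B\kappa_H+m/2}<1.$$

*Proof.* Here $\delta\ge1/2$, $C\le(2+1/\kappa_H)/m$ and $mq=1/(2\kappa_B\kappa_H)$. The condition on $m$ gives $2C<mq$, so $0<\theta<1$. Substitute into $(1+C)/(1+mq)$. ∎

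**Remark 4.5 (Step size).** The condition $\delta>0$ cannot be dropped. Take $n=d=M=1$, $f(x)=x^2/2$ and $\mu=l=1$, so that $H_t=1$, $\mu_1=1/2$ and $\mu_2=2$. With $\eta=1/2$, $m=8$ and $\tau=7$, the formulas give $C=-88/97$ and $\theta=9/379$. Yet the delays $D(t)=0$ give $x_8=-3x_0$.

**Remark 4.6 (Other spectral bounds).** The theorem also holds for any symmetric matrices $H_t$ determined by earlier samples, and any constants $0<\mu_1\le\mu_2$ with $\mu_1I\preceq H_t\preceq\mu_2I$. This includes warm-up steps with $H_t=I$ whenever $\mu_1\le1\le\mu_2$.

Only the estimate of the window weights used $\mu_2\ge4\mu_1$, and it is not needed when $\tau=0$. For $\tau\ge1$, replace it as follows. We still have $q\le a$ and $q<1$. With $p=q\tau\le l\eta\mu_1\tau$, the definition of $C$ gives
$$2q(1+p)\le\frac{2a^2}q(1+p)\le\frac{\varepsilon\delta}2\le1-2p^2.\tag{8}$$
The windows containing $j$ have total weight at most $W\omega_j$, where $W=\sum_{i=1}^\tau(1-q)^{-i}$. Since $(1-q)^{-\tau}=1+qW$, convexity in $i$ gives $(1-q)^{-i}\le1+iqW/\tau$ for $1\le i\le\tau$. Summing yields $W\le\tau+(p+q)W/2$. Thus $\lambda=2\tau/W$ satisfies
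$$\lambda-1\ge1-p-q\ge\frac1{2(1+p)},$$
where the last step follows from the outer terms of (8).

With this $\lambda$, the staleness terms contribute at most $2a^2\tau^2G+4a\tau(1+p)U$. So (5) holds with $(1+p)U$ in place of $U$, and by (8) so does (6). The rest of the proof is unchanged.

## 5. Conclusion

The linear rate of AsySQN follows from a descent inequality, a second-moment bound and a staleness bound, summed with geometric weights. Keeping the stale-gradient term removes the comparison with an undelayed gradient, and the weights give the bound at the last iterate. The resulting estimate (7) implies the contraction factor of Tong et al. throughout their parameter range.
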